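\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{The Quadratic Cycle Cover Problem: a characterization of linearizability and the strongest linearization based bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quadratic cycle cover problem one covers the nodes of a directed graph by disjoint cycles and pays for pairs of arcs that are used together. An instance is linearizable if its objective agrees with a linear function on all cycle covers. De Meijer and Sotirov gave sufficient conditions of weak sum type for linearizability and turned each of them into a lower bound.

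We prove the converse on every 3-extendable directed graph. Up to skew symmetric terms, linear costs and costs of arcs with a common starting or ending node, every linearizable matrix is a generalized weak sum matrix. It follows that on these graphs the strongest linearization based bound equals the first level RLT bound. Both statements fail on an infinite family of 2-extendable graphs. We also compute the dimension of the associated polytope and extend the characterization to costs of higher order.
\end{abstract}

\section{Introduction}
A cycle cover of a directed graph is a set of arcs that leaves and enters every node exactly once. The quadratic cycle cover problem (QCCP) asks for a cycle cover of least cost when a cost is attached to each pair of consecutive arcs. It arises as a relaxation of the quadratic traveling salesman problem \cite{Jager}, and it models turning costs \cite{Aggarwal} and reload costs \cite{Galbiati}. The problem is strongly $\mathcal{NP}$-hard \cite{MS}, whereas its linear counterpart is an assignment problem.

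This gap is the reason to study linearizable instances. They are easy to solve, and every linearizable matrix below a given cost matrix yields a lower bound. Hu and Sotirov \cite{HS} introduced these linearization based bounds for binary quadratic problems. They showed that the first level RLT bound of Adams and Sherali \cite{AS} is one of them, and pointed out that the strongest one requires knowledge of all linearizable matrices. De Meijer and Sotirov \cite{MS} developed this approach for the QCCP. They proved that incident, restricted generalized and generalized weak sum matrices are linearizable \cite[Propositions 3, 5 and 6]{MS}, and obtained the Gilmore-Lawler bound from a related condition \cite[Proposition 7]{MS}. Their work does not say whether other linearizable matrices, and hence better bounds of this type, exist.

Necessary and sufficient conditions are available for several related problems. Kabadi and Punnen \cite{KP} gave one for the quadratic assignment problem (QAP), whose feasible solutions are the cycle covers of a complete directed graph with loops. Waddell and Adams \cite{WA} characterized linearizable QAPs through the first level RLT equations. The affine hull of the QAP polytope was found by Rijal \cite{Rijal} and by J\"unger and Kaibel \cite{JK}, and Rhoades \cite{Rhoades} determined the equations of every degree that hold for permutation matrices. Punnen et al.\ \cite{PWW} treat the traveling salesman problem on complete graphs, and \cite{HS,Cela} treat shortest paths in acyclic graphs. We are not aware of an earlier converse to the weak sum conditions that applies to a general class of incomplete graphs.

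\paragraph{Main results and outline.}
Call a directed graph on $n>k$ nodes $k$-extendable if there is an arc from $S$ to $T$ for all nonempty node sets $S,T$ with $|S|+|T|>n-k$. This is a connectivity condition, and it does not require the graph to be dense. Our main result, Theorem \ref{main}, states that on 3-extendable graphs the generalized weak sum condition of \cite{MS} is also necessary, once terms that are trivially linearizable are removed.

As a consequence, no sufficient condition for linearizability gives a better bound than the first level RLT on these graphs, whether it is used once or iteratively. The number three cannot be lowered: for every $n\geq 6$ we give a linearizable QCCP instance on a 2-extendable graph for which the RLT bound is not exact. We do not describe the linearizable matrices of graphs below this threshold.

The proof shows that a quadratic equation valid for all cycle covers can be extended whenever an arc is added. This reduces the problem to the complete graph. The extension step rests on a perturbation argument for sparse singular matrices.

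Section \ref{sec:lin} introduces the condition and the graph class. Section \ref{sec:cert} constructs the singular matrices, and Section \ref{sec:char} proves the characterization. Lower bounds and the sharpness examples are the subject of Section \ref{sec:bounds}. Section \ref{sec:high} deals with costs of higher order.

\subsection*{Notation}
Let $G=(N,A)$ be a directed graph with $n$ nodes and $m$ arcs, where loops are allowed. As in \cite{MS}, arc $e$ starts at $e^+$ and ends at $e^-$, and $\delta^+(i)$ and $\delta^-(i)$ are the sets of arcs leaving and entering $i$. We write $x(F)=\sum_{e\in F}x_e$.

We identify $G$ with the bipartite graph that has one \emph{row} and one \emph{column} for every node, and an edge between row $i$ and column $j$ for every arc $(i,j)$. Cycle covers then become perfect matchings. For a bipartite graph $H$, we let $X(H)$ be the set of incidence vectors of its perfect matchings and $\Gamma(S)$ the set of neighbours of $S$. The space of matrices that are zero outside the edges of $H$ is $\cZ(H)$. The submatrix of $Z$ on rows $S$ and columns $T$ is $Z[S,T]$, and a bar denotes a complement. The nullity of a square matrix is the dimension of its kernel.

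\section{The QCCP Linearization Problem}\label{sec:lin}
In this section we formulate the condition that will turn out to be necessary, and collect the facts about extendable graphs that we need.

For $Q\in\R^{m\times m}$ and $p\in\R^m$ put
\[
OPT(Q)=\min_{x\in X(G)}x^TQx,\qquad OPT(p)=\min_{x\in X(G)}p^Tx .
\]
In the QCCP, an off-diagonal entry $Q_{ef}$ can be nonzero only if $e^-=f^+$. Since the bounds also use matrices without this property, we allow arbitrary $Q$. The matrix $Q$ is \emph{linearizable} with \emph{linearization vector} $p$ if $x^TQx=p^Tx$ for all $x\in X(G)$. Two arcs $e,f$ are \emph{compatible} if $e^+\neq f^+$ and $e^-\neq f^-$.

\begin{definition}
A matrix $Q$ is a \emph{compatible weak sum matrix} if there are $B,C\in\R^{m\times n}$ such that
\begin{equation}\label{cws}
Q_{ef}+Q_{fe}=B_{e,f^+}+C_{e,f^-}+B_{f,e^+}+C_{f,e^-}\qquad\text{for all compatible }e,f.
\end{equation}
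\end{definition}

The generalized weak sum matrices of \cite{MS} are those of the form $Q_{ef}=b_{e,f^+}+c_{e,f^-}+d_{e^+,f}+t_{e^-,f}$. Thus \eqref{cws} holds if and only if $Q$ is the sum of a generalized weak sum matrix, a skew symmetric matrix, and a matrix that is zero on all compatible pairs. It is convenient to restate this in terms of polynomials.

\begin{definition}
A polynomial is \emph{$d$-standard} if it is a sum of polynomials of degree at most $d$, each of which is a multiple of one of
\[
x(\delta^+(i))-1,\qquad x(\delta^-(i))-1,\qquad x_ex_f\quad(e\neq f\text{ not compatible}).
\]
\end{definition}

Standard polynomials vanish on $X(G)$. Multiplying $x(\delta^+(e^+))-1$ by $x_e$ shows that $x_e^2-x_e$ is 2-standard.

\begin{proposition}\label{translate}
A matrix $Q$ is a compatible weak sum matrix if and only if $x^TQx-p^Tx$ is 2-standard for some $p$. If \eqref{cws} holds, then $Q$ is linearizable with
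\[
p_e=Q_{ee}+\sum_{i\neq e^+}B_{e,i}+\sum_{i\neq e^-}C_{e,i}.
\]
\end{proposition}
\begin{proof}
If \eqref{cws} holds and $p$ is as stated, then $x^TQx-p^Tx$ differs from
\[
\sum_{e\in A}x_e\Big(Q_{ee}(x_e-1)+\sum_{i\neq e^+}B_{e,i}\big(x(\delta^+(i))-1\big)+\sum_{i\neq e^-}C_{e,i}\big(x(\delta^-(i))-1\big)\Big)
\]
only in products of distinct arcs that are not compatible. Conversely, write $x^TQx-p^Tx$ as a 2-standard polynomial. Let $B_{e,i}$ and $C_{e,i}$ be the coefficients of $x_e$ in the multipliers of $x(\delta^+(i))-1$ and $x(\delta^-(i))-1$. Comparing the coefficients of $x_ex_f$ gives \eqref{cws}.
\end{proof}

For the complete graph we use the following known result.

\begin{theorem}[\cite{Rijal,JK,Rhoades}]\label{complete}
If $A=N\times N$, then every polynomial of degree at most $d$ that vanishes on $X(G)$ is $d$-standard.
\end{theorem}

For $d=2$ this is the description of the affine hull of the QAP polytope \cite{Rijal,JK}. Rhoades \cite{Rhoades} proves that the highest degree part of any polynomial vanishing on all permutation matrices lies in the ideal generated by the row sums, the column sums, and the products of two variables in a common row or column. The statement above follows from this by induction on $d$.

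\begin{definition}
A bipartite graph with $n$ rows and $n$ columns is \emph{$k$-extendable} if $n>k$ and $|S|+|T|\leq n-k$ whenever $S$ is a nonempty set of rows, $T$ is a nonempty set of columns, and no edge joins $S$ and $T$.
\end{definition}

For $k\geq1$ this is equivalent to the usual definition, which asks that the graph is connected and that every matching of size $k$ lies in a perfect matching \cite{Plummer}. The property survives adding edges and decreasing $k$.

\begin{lemma}\label{ext}
Let $H$ be $k$-extendable with $n$ rows.
\begin{enumerate}
\item[(i)] Every nonempty set $S$ of rows, or of columns, has $|\Gamma(S)|\geq\min\{|S|+k,n\}$. In particular, all degrees exceed $k$.
\item[(ii)] Deleting $l\leq k$ rows and $l$ columns leaves a $(k-l)$-extendable graph, and this graph has a perfect matching.
\item[(iii)] If row $a$ and column $b$ are not adjacent, then some edge set $L$ has $k+1$ edges at each of $a$ and $b$, and one edge at every other vertex.
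\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow from the definition and Hall's theorem. For (iii), replace each of $a$ and $b$ by $k+1$ copies. A set of rows that arises from $S$ has at most $|S|+k$ elements. By (i), it has at least $|S|+k$ neighbours or is adjacent to all columns. So the new graph has a perfect matching, which gives $L$.
\end{proof}

\begin{remark}
The complete directed graph without loops is 3-extendable for $n\geq5$. For a fixed arc probability $\pi>0$, an Erd\H{o}s-R\'enyi directed graph is 3-extendable with probability tending to one. Indeed, a union bound over $s=\min\{|S|,|T|\}$ with $|S|+|T|=n-2$ bounds the failure probability by $2\sum_{s\geq1}n^{2s+2}(1-\pi)^{s(n/2-2)}$. The Manhattan graphs tested in \cite{MS} have out-degree two or three, so they are not 3-extendable.
\end{remark}

\section{Certificates of Non-Linearizability}\label{sec:cert}
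In this section we show that a quadratic function that is not linearizable can be detected by a matrix of nullity two, and that this matrix can be chosen in general position.

\subsection{Weighted determinants and basic subgraphs}
We say that a function is \emph{affine on} $X(H)$ if it agrees there with a polynomial of degree at most one. Following the classical use of determinants in matching theory \cite{Edmonds}, we define for $Z\in\cZ(H)$
\[
D_\varphi(Z)=\sum_{x\in X(H)}\operatorname{sgn}(x)\,\varphi(x)\prod_{ij:\,x_{ij}=1}Z_{ij},
\]
where $\operatorname{sgn}(x)$ is the sign of $x$ as a permutation.

\begin{lemma}\label{vanish}
If $\varphi$ has degree at most $d$ and $Z$ has nullity greater than $d$, then $D_\varphi(Z)=0$.
\end{lemma}
\begin{proof}
It suffices to take $\varphi=\prod_{e\in F}x_e$ for a matching $F$ with $|F|\leq d$. Then $D_\varphi(Z)$ is $\pm\prod_{e\in F}Z_e$ times the minor obtained by deleting the rows and columns of $F$. The order of this minor exceeds the rank of $Z$.
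\end{proof}

A \emph{bisubdivision} of a graph replaces its edges by internally disjoint paths of odd length.

\begin{definition}
A spanning subgraph $W$ of $H$ is \emph{basic} if, apart from components that are single edges, it consists of two disjoint cycles or of one bisubdivision of $K_{3,3}$.
\end{definition}

In the first case $X(W)$ is the vertex set of a parallelogram. In the second it is affinely equivalent to the set of six $3\times3$ permutation matrices. In both cases the points of $X(W)$ satisfy exactly one affine dependence up to scaling. Its coefficients are $\pm1$, and they are opposite for two matchings that differ in one of the two cycles, or in a transposition, respectively.

The next proposition is related to Little's theorem on bisubdivisions of $K_{3,3}$ \cite{Little} and to the fact that the relations among permutation matrices are generated in degree three \cite{YOT}. We include a direct proof.

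\begin{proposition}\label{basic}
If $\varphi$ is not affine on $X(H)$, then it is not affine on $X(W)$ for some basic subgraph $W$.
\end{proposition}
\begin{proof}
We may assume that deleting any edge of $H$ makes $\varphi$ affine. Then every edge lies in a perfect matching, so every component is a single edge or 1-extendable, and some component is not a single edge. By the ear decomposition theorem \cite[Section 4.1]{LP}, $H$ arises from a graph $H'$, whose components are again single edges or 1-extendable, by adding a path $R$ of odd length. The ends of $R$ are a row $a$ and a column $b$ in one component of $H'$, and its inner vertices are new.

The function $\varphi$ is affine on the perfect matchings that avoid the end edges of $R$. After subtracting an affine function, we may assume that it is zero on them. The other perfect matchings correspond to those of $H'-a-b$, and we regard $\varphi$ as a function on the latter. It is not constant there, for otherwise $\varphi$ would be a multiple of $x_e$ on $X(H)$, where $e$ is an end edge of $R$. Hence $H'-a-b$ has perfect matchings $M,M'$ with $\varphi(M)\neq\varphi(M')$. By switching the cycles of $M\triangle M'$ one at a time, we can make $M\triangle M'$ a single cycle $C$ without enlarging $M\cup M'$.

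If $ab$ is an edge of $H'$, take for $W$ the cycles $C$ and $R+ab$ and the remaining edges of $M$. The values of $\varphi$ on $X(W)$ are $0,0,\varphi(M),\varphi(M')$, and they violate the affine dependence.

Otherwise Lemma \ref{ext}(iii) gives an edge set $L$ in $H'$ with two edges at $a$ and at $b$, and one at every other vertex. Among all such triples $(M,M',L)$ with $\varphi(M)\neq\varphi(M')$, choose one with $|M\cup M'\cup L|$ minimum and with $M\triangle M'=C$ a single cycle. The set $M\triangle L$ contains two internally disjoint paths $P_1,P_2$ from $a$ to $b$. They go from rows to columns along $L$ and from columns to rows along $M$. If one of them, say $P_1$, misses $C$, we argue as before with the cycles $C$ and $R\cup P_1$.

Suppose that one of the paths leaves $C$ and later returns to it. Then it has a subpath $P$ from a row $i$ of $C$ to a column $j$ of $C$ that shares only its ends with $C$. The graph $C\cup P$ consists of three odd paths between $i$ and $j$. So $M\cup M'\cup P$ contains a third perfect matching $M''$, which uses the edge of $P$ at $i$. This is also the only edge of $L$ at $i$. We can replace one of $M,M'$ by $M''$ so that the two values of $\varphi$ remain different. This removes an edge at $i$ from $M\cup M'\cup L$, contrary to minimality.

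Thus each of $P_1,P_2$ meets $C$ in one subpath, which starts and ends with an edge of $M$. Then $C\cup P_1\cup P_2\cup R$ is a bisubdivision of $K_{3,3}$, and the remaining edges of $M$ complete it to a basic subgraph. The six values of $\varphi$ are $0,0,0,0,\varphi(M),\varphi(M')$, and they violate the affine dependence.
\end{proof}

\subsection{Singular matrices in general position}
Let $Z\in\cZ(H)$ have nullity $d$, and fix bases of its left and right kernels. For a row $i$, let $u_i$ be the vector formed by the $i$th entries of the $d$ left basis vectors. For a column $j$, define $v_j$ in the same way from the right kernel. Near $Z$, the matrices of nullity $d$ are defined by the vanishing of a $d\times d$ Schur complement. Up to a change of bases, its derivative at $Z$ is
\begin{equation}\label{deriv}
\dot Z\longmapsto\sum_{ij}\dot Z_{ij}\,u_iv_j^T .
\end{equation}

\begin{definition}
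A set $K$ of $d$ columns \emph{controls} $Z$ if the vectors $v_j$, $j\in K$, are independent and, for each $j\in K$, the vectors $u_i$, $i\in\Gamma(j)$, have rank $d$.
\end{definition}

Control by $K$ persists at nearby matrices of nullity $d$. It implies that \eqref{deriv} is onto, even on the matrices of $\cZ(H)$ that vanish outside the columns in $K$. The implicit function theorem therefore gives two facts.
\begin{enumerate}
\item[(F1)] Near $Z$, the matrices of nullity $d$ in $\cZ(H)$ form a manifold. Its tangent space at $Z$ is the kernel of \eqref{deriv} in $\cZ(H)$.
\item[(F2)] Any sufficiently small change of the columns outside $K$ can be compensated by a small change of the columns in $K$, so that the matrix stays in this manifold.
\end{enumerate}
Surjectivity of \eqref{deriv} is the nonsymmetric form of the strong Arnold property used by Colin de Verdi\`ere \cite{CdV}. The idea of deriving general position from connectivity is due to Lov\'asz, Saks and Schrijver \cite{LSS}, who applied it to orthogonal representations.

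\begin{lemma}\label{start}
Let $H$ be 1-extendable, and let $\varphi$ be a quadratic polynomial that is not affine on $X(H)$. Then some $Z\in\cZ(H)$ of nullity two has $D_\varphi(Z)\neq0$ and is controlled by a pair of columns.
\end{lemma}
\begin{proof}
Take $W$ from Proposition \ref{basic}. Define $Z$ to be zero outside $W$ and one on the single edges of $W$. On each cycle of $W$, or on each of the nine paths of the bisubdivision, let the entries alternate between $+1$ and $-1$. On a path we start and end with $+1$.

For two cycles, the indicator vectors of their rows are two left kernel vectors, and those of their columns are two right kernel vectors. For a bisubdivision, choose pairwise independent $w_1,w_2,w_3\in\R^2$ with sum zero. On the path between the $s$th row and the $t$th column of $K_{3,3}$, put $u_i=w_s$ at every row and $v_j=w_t$ at every column. Put zero on the single edges. The coordinates of these vectors again give two left and two right kernel vectors.

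By Lemma \ref{vanish}, the nonzero functional $\psi\mapsto D_\psi(Z)$ on functions on $X(W)$ vanishes on all affine functions. It is therefore a multiple of the unique affine dependence, and $D_\varphi(Z)\neq0$. By the same lemma, the nullity is exactly two. In the case of a bisubdivision, any two of the three columns of $K_{3,3}$ control $Z$.

It remains to treat two cycles $C,C'$. Give the value $-\varepsilon$ to every edge of $H$ outside $W$ whose column is on neither cycle. The two right kernel vectors are unaffected. For small $\varepsilon>0$ we still have $D_\varphi(Z)\neq0$, so the nullity is still two.

A left kernel vector $y$ may be given any constant value on the rows of each cycle. Its other entries are determined by the equations
\[
y_i=\varepsilon\sum_{i'\in\Gamma(j)\setminus\{i\}}y_{i'}\qquad\text{for all single edges $ij$ of $W$}.
\]
Let $y'$ be the solution with value $0$ on $C$ and $1$ on $C'$. Let $S$ be the smallest set that contains the rows of $C'$ and contains $i$ whenever $ij$ is a single edge of $W$ with $j\in\Gamma(S)$. The power series of $y'$ in $\varepsilon$ has nonnegative coefficients, and it shows that $y'$ is positive on $S$.

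Some column $j$ of $C$ belongs to $\Gamma(S)$. Otherwise $|\Gamma(S)|=|S|$, which contradicts Lemma \ref{ext}(i). Now $\Gamma(j)$ contains a row where $y'$ is positive, and also a row $i$ of $C$, where $y'_i=0$ but $u_i\neq0$. So the vectors $u_i$, $i\in\Gamma(j)$, have rank two. By symmetry, $C'$ has such a column $j'$. Since $v_j$ and $v_{j'}$ are independent, $\{j,j'\}$ controls $Z$.
\end{proof}

One more unit of extendability lets us move this matrix into general position.

\begin{proposition}\label{generic}
Let $H$ be 2-extendable, and let $\varphi$ be a quadratic polynomial that is not affine on $X(H)$. Let $I$ consist of three rows and $J$ of three columns such that $H-I-J$ has a perfect matching. Then some $Z\in\cZ(H)$ of nullity two satisfies $D_\varphi(Z)\neq0$ and $\det Z[\bar I,\bar J]\neq0$.
\end{proposition}
\begin{proof}
Let $\cY$ be the set of all matrices with the properties in Lemma \ref{start}. It is nonempty and open among the matrices of nullity two in $\cZ(H)$. Choose $Z\in\cY$ with the largest number of nonzero minors, counting all orders. Then every minor that vanishes at $Z$ vanishes on a neighbourhood of $Z$ in $\cY$. This has two consequences.
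\begin{enumerate}
\item[(a)] If $K$ controls $Z$, then a minor that uses no column of $K$ and is not identically zero on $\cZ(H)$ is nonzero at $Z$.
\item[(b)] Let $\eta$ and $\rho$ be left and right kernel vectors of a submatrix $Z[S,T]$, extended by zeros. Then there is a $2\times2$ matrix $\Lambda$ with $\eta_i\rho_j=u_i^T\Lambda v_j$ for all edges $ij$ of $H$.
\end{enumerate}
If (a) failed, then by (F2) a nonzero polynomial would vanish on an open set. For (b), the rank of the submatrix is constant near $Z$ in $\cY$. Hence $\eta^T\dot Z\rho=0$ for every tangent vector $\dot Z$. By (F1), this linear functional on $\cZ(H)$ factors through \eqref{deriv}, which is the assertion.

We first show that any two vectors $u_i,u_{i'}$ are independent. Let $K$ control $Z$. The graph $H-\{i,i'\}-K$ has a perfect matching by Lemma \ref{ext}(ii), so the corresponding minor of $Z$ is nonzero by (a). Therefore no nonzero left kernel vector vanishes at both $i$ and $i'$.

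Next we show the same for the vectors $v_j$. Suppose that $v_j,v_{j'}$ are dependent. Then some nonzero right kernel vector $\rho$ vanishes at $j$, at $j'$, and at a column $j_0$ with $v_{j_0}\neq0$. Here we take $j_0\in\{j,j'\}$ unless $v_j=v_{j'}=0$. Let $T$ be the support of $\rho$ and put $S=\Gamma(T)$. As $T$ misses at least two columns, Lemma \ref{ext}(i) gives $|S|\geq|T|+2$. The rank of $Z[S,T]$ is less than $|T|$, so its left kernel has dimension at least three. Choose $\eta$ in this left kernel that is not the restriction to $S$ of a left kernel vector of $Z$.

Extend $\rho$ to a basis $\rho,\rho'$ of the right kernel of $Z$. By (b), there are left kernel vectors $y,y'$ of $Z$ with
\[
\eta_i\rho_l=y_i\rho_l+y'_i\rho'_l\qquad\text{for all edges }il.
\]
For $l=j_0$ we have $\rho_l=0\neq\rho'_l$. So $y'$ vanishes on $\Gamma(j_0)$, which has at least two elements, and hence $y'=0$. Taking $l\in T$ now shows that $\eta=y$ on $S$, a contradiction.

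It follows that every pair of columns controls $Z$. Applying (a) to a pair inside $J$ gives $\det Z[\bar I,\bar J]\neq0$.
\end{proof}

\section{Characterization of Linearizable Matrices}\label{sec:char}
In this section we prove the main theorem. Let $a$ be a row and $b$ a column of $G$ that are not adjacent, and put $H=G-a-b$. For a polynomial $\varphi$ in the arc variables of $G$, let $\varphi^{ab}$ be obtained by setting all variables at $a$ and $b$ to zero.

\begin{lemma}\label{border}
Let $\varphi$ have degree at most $d$ and vanish on $X(G)$. Let $Z\in\cZ(H)$ be a real or complex matrix of nullity $d$. If $\det Z[\bar I,\bar J]\neq0$ for some $I\subseteq\Gamma(b)$ and $J\subseteq\Gamma(a)$ of size $d+1$, then $D_{\varphi^{ab}}(Z)=0$.
\end{lemma}
\begin{proof}
The row space and the column space of $Z$ have codimension $d$. So there is a nonzero vector $r^T=w^TZ$ supported on $J$, and a nonzero vector $c$ in the column space supported on $I$. Put $t=w^Tc$. The matrix
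\[
\hat Z=\begin{pmatrix}Z&c\\ r^T&t\end{pmatrix}\in\cZ(G+ab)
\]
has the same rank as $Z$, so its nullity is $d+1$.

We claim that $t\neq0$. Since $Z[\bar I,\bar J]$ is nonsingular, restriction to $I$ is injective on the left kernel of $Z$. Its image has dimension $d$, so it is the whole hyperplane annihilated by $c$. If $t=0$, we can therefore subtract a left kernel vector from $w$ to make $w$ zero on $I$. The resulting vector is nonzero because $r\neq0$, and it lies in the left kernel of $Z[\bar I,\bar J]$. This is impossible.

Finally, only perfect matchings that use $ab$ contribute to $D_\varphi(\hat Z)$. By Lemma \ref{vanish},
\[
0=D_\varphi(\hat Z)=\pm t\,D_{\varphi^{ab}}(Z).\qedhere
\]
\end{proof}

\begin{proposition}\label{extend}
If $G$ is 3-extendable and the quadratic polynomial $\varphi$ vanishes on $X(G)$, then $\varphi^{ab}$ is affine on $X(H)$.
\end{proposition}
\begin{proof}
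By Lemma \ref{ext}(ii), $H$ is 2-extendable. Lemma \ref{ext}(iii), applied to $G$ with $k=2$, gives sets $I\subseteq\Gamma(b)$ and $J\subseteq\Gamma(a)$ of size three such that $H-I-J$ has a perfect matching. If $\varphi^{ab}$ were not affine on $X(H)$, then the matrix given by Proposition \ref{generic} would contradict Lemma \ref{border} with $d=2$.
\end{proof}

We are now ready for the main result.

\begin{theorem}\label{main}
Let $G$ be 3-extendable. Then every polynomial of degree at most two that vanishes on all cycle covers of $G$ is 2-standard. In particular, a matrix $Q$ is linearizable if and only if it is a compatible weak sum matrix.
\end{theorem}
\begin{proof}
We use induction on $n^2-m$. The case $m=n^2$ is Theorem \ref{complete}. Otherwise, let $\varphi$ vanish on $X(G)$ and choose a missing edge $ab$. By Proposition \ref{extend}, $\varphi^{ab}$ agrees on $X(G-a-b)$ with a polynomial $\ell$ of degree at most one. Then $\varphi-x_{ab}\ell$ vanishes on $X(G+ab)$. Since $G+ab$ is 3-extendable, this polynomial is 2-standard for $G+ab$. Setting $x_{ab}=0$ in its representation shows that $\varphi$ is 2-standard for $G$. The last assertion follows from Proposition \ref{translate}.
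\end{proof}

The same induction shows that the dimension of the quadratic cycle cover polytope, taken over all pairs of arcs, depends only on the degrees.

\begin{corollary}\label{dim}
If $G$ is 3-extendable, then $\operatorname{conv}\{xx^T:x\in X(G)\}$ has dimension
\[
\binom{m-2n+3}{2}+m-1-\sum_{i\in N}\left[\binom{|\delta^+(i)|}{2}+\binom{|\delta^-(i)|}{2}\right].
\]
\end{corollary}
\begin{proof}
For $A=N\times N$ the expression equals $n^2+n^2(n-1)^2/2-(2n^3-5n^2+5n-2)$, which is the dimension of the QAP polytope \cite{Rijal,JK}. It suffices to show that both quantities grow by the same amount when an edge $ab$ is added. If $a$ and $b$ have degrees $\alpha$ and $\beta$ in $G$, the expression grows by $m-2n+4-\alpha-\beta$.

The dimension of the polytope is one less than that of the space of quadratic functions on $X(G)$. Restriction maps the quadratic functions on $X(G+ab)$ onto those on $X(G)$. By Proposition \ref{extend}, its kernel consists of the functions $x_{ab}\ell$ with $\ell$ affine on $X(H)$. The graph $H$ is 1-extendable, with $m-\alpha-\beta$ edges and $2n-2$ vertices. So its perfect matching polytope has dimension $(m-\alpha-\beta)-(2n-2)+1$, see \cite{LP}. The dimension of the kernel is one larger, as required.
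\end{proof}

\section{The Strongest Linearization Based Bound}\label{sec:bounds}
In this section we identify the best bound that linearizable matrices can give on 3-extendable graphs. We then show that the connectivity assumption is sharp.

\subsection{Comparison with the RLT bound}
The strongest linearization based bound \cite{HS} is
\[
v^*_{LBB}=\max\{OPT(\hat p):\hat Q\leq Q,\ \hat Q\text{ is linearizable with vector }\hat p\},
\]
where the inequality is entrywise. It dominates the bounds $v^1_{LBB},v^2_{LBB},v^3_{LBB}$ and $v_{GL}$ of \cite{MS}, and it equals $OPT(Q)$ whenever $Q$ is linearizable. The first level RLT bound $v_{RLT1}$ is the minimum of $\langle Q,Y\rangle$ over all vectors $x$ and symmetric matrices $Y\geq0$ such that, for all $e\in A$ and $i\in N$,
\begin{equation}\label{rlt}
x(\delta^+(i))=x(\delta^-(i))=1,\qquad \sum_{f\in\delta^+(i)}Y_{ef}=\sum_{f\in\delta^-(i)}Y_{ef}=Y_{ee}=x_e .
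\end{equation}

\begin{theorem}\label{bound}
If $G$ is 3-extendable, then $v^*_{LBB}=v_{RLT1}$ for every cost matrix $Q$.
\end{theorem}
\begin{proof}
The RLT bound is a linearization based bound \cite{HS}, so $v_{RLT1}\leq v^*_{LBB}$. Let $(x,Y)$ be feasible for the RLT relaxation. Taking $i=e^+$ and $i=e^-$ in \eqref{rlt} shows that $Y_{ef}=0$ for distinct arcs that are not compatible. Hence every 2-standard polynomial becomes zero when each product $x_ex_f$ is replaced by $Y_{ef}$.

Let $\hat Q\leq Q$ be linearizable with vector $\hat p$. By Theorem \ref{main},
\[
\langle Q,Y\rangle\geq\langle\hat Q,Y\rangle=\hat p^Tx\geq OPT(\hat p),
\]
where the last step uses the integrality of the assignment polytope.
\end{proof}

\begin{remark}
The reformulation algorithm of \cite[Section 5]{MS} writes $Q$ as a linearizable matrix plus a nonnegative residual. Its value is at most the optimal value of the linearizable part. On a 3-extendable graph it therefore never exceeds $v_{RLT1}$, whichever sufficient conditions it uses. In \cite{HS,MS} this is shown only for conditions of a particular form.
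\end{remark}

\subsection{Instances on 2-extendable graphs}
For $n\geq6$, let $G_n$ be the loopless directed graph on $\{1,\dots,n\}$ that contains all arcs within $\{1,2,3,4\}$ and all arcs within $\{3,\dots,n\}$.

\begin{proposition}\label{sharp}
The graph $G_n$ is 2-extendable. It carries a linearizable QCCP instance $Q$ that is not a compatible weak sum matrix and satisfies $v_{RLT1}<v^*_{LBB}=OPT(Q)$.
\end{proposition}
\begin{proof}
Put $F=\{5,\dots,n\}$. Up to exchanging $1$ with $2$ and $S$ with $T$, every pair $(S,T)$ of nonempty sets without an arc from $S$ to $T$ is contained in one of
\[
(\{1,2\},F),\quad(\{1\},F\cup\{1\}),\quad(\{1,i\},\{1,i\}),\quad(\{1,2,i\},\{i\}),\quad(\{j\},\{j\}),
\]
where $i\in F$ and $j\in\{3,4\}$. In each case $|S|+|T|\leq n-2$.

Let $Q_{31,13}=1$ and $Q_{42,24}=-1$, and let all other entries be zero. Both nonzero entries belong to consecutive arcs. If a cycle cover uses $(3,1)$ and $(1,3)$, then node $2$ can only be covered by $(4,2)$ and $(2,4)$. The converse holds by symmetry. Hence $x^TQx=0$ on $X(G_n)$, so $Q$ is linearizable and $v^*_{LBB}=OPT(Q)=0$.

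Let $(\bar x,\bar Y)$ be the average of $(x,xx^T)$ over all cycle covers. By Lemma \ref{ext}(ii), $\bar Y$ is positive on all compatible pairs. With $\chi_e$ the unit vector of arc $e$, define
\[
c=\chi_{31}-\chi_{41}+\chi_{45}-\chi_{35},\qquad c'=\chi_{13}-\chi_{14}+\chi_{54}-\chi_{53}.
\]
Both vectors sum to zero on every set $\delta^+(i)$ and $\delta^-(i)$. Every arc in the support of $c$ is compatible with every arc in the support of $c'$. So for small $\varepsilon>0$ the matrix $Y=\bar Y-\varepsilon(cc'^T+c'c^T)$ is nonnegative, and $(\bar x,Y)$ satisfies \eqref{rlt}. Its objective value is $-\varepsilon$.

If $Q$ were a compatible weak sum matrix, then $x^TQx-p^Tx$ would be 2-standard for some $p$. As in the proof of Theorem \ref{bound}, this would give $\langle Q,Y\rangle=p^T\bar x=0$.
\end{proof}

Thus neither Theorem \ref{main} nor Theorem \ref{bound} holds for all 2-extendable graphs, even when costs are restricted to consecutive arcs.

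\section{Costs of Higher Order}\label{sec:high}
In this section we allow interactions among up to $d$ arcs. Proposition \ref{basic} is specific to quadratic costs, so we replace it by an argument from commutative algebra, at the price of a stronger assumption on the graph.

We use the following facts about a square matrix of order $h$ over a polynomial ring. Let $\mathfrak a$ be the ideal of its minors of order $h-d+1$. Every irreducible component of the zero set of $\mathfrak a$ has codimension at most $d^2$ \cite{EN}. If all components have codimension $d^2$, then $\mathfrak a$ has no embedded primes \cite{HE}.

\begin{theorem}\label{high}
Let $d\geq2$ and let $G$ be $(d^2+1)$-extendable. Then every polynomial of degree at most $d$ that vanishes on $X(G)$ is $d$-standard.
\end{theorem}
\begin{proof}
Let $\varphi$ be such a polynomial, let $ab$ be a missing edge, and put $H=G-a-b$. This graph is $d^2$-extendable. As in the proof of Theorem \ref{main}, it suffices to show that $\varphi^{ab}$ agrees on $X(H)$ with a polynomial of degree at most $d-1$.

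We work over $\mathbb C$ and let $\mathfrak a$ be the above ideal for the matrix of variables on $\cZ(H)$. Take a component $\cY$ of its zero set. Let $Z$ be a smooth point of $\cY$ at which every minor that is not identically zero on $\cY$ is nonzero. All submatrices have constant rank near $Z$ in $\cY$. So for left and right kernel vectors $\eta,\rho$ of any submatrix of $Z$, the functional $\dot Z\mapsto\eta^T\dot Z\rho$ vanishes on the tangent space of $\cY$. These functionals on $\cZ(H)$ therefore span a space of dimension at most $d^2$.

Let $y\neq0$ be a left kernel vector of $Z$, let $S$ be its support, and put $T=\Gamma(S)$. The right kernel of $Z[S,T]$ has dimension at least $|T|-|S|+1$. The map that sends a vector $\rho$ in this kernel to the functional $y^T\dot Z\rho$ is injective. Hence $|T|-|S|<d^2$. By Lemma \ref{ext}(i), $T$ contains all columns, so $y$ has fewer than $d^2$ zeros. The same holds for right kernel vectors.

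All degrees in $H$ exceed $d^2$. So the vectors $u_i$, $i\in\Gamma(j)$, have full rank for every column $j$, and \eqref{deriv} is onto. If $Z$ has nullity $d'\geq d$, this gives $d'^2$ independent functionals, whence $d'=d$. The derivatives of the generators of $\mathfrak a$ then have rank $d^2$ at $Z$. Thus $\cY$ has codimension $d^2$, and the scheme defined by $\mathfrak a$ is smooth at $Z$. Since this holds for every component, there are no embedded primes and $\mathfrak a$ is a radical ideal.

As $|\Gamma(a)|>d^2$, we can choose $J\subseteq\Gamma(a)$ of size $d+1$ that contains $d$ columns with independent vectors $v_j$. These columns control $Z$. Choose any $I\subseteq\Gamma(b)$ of size $d+1$. Since $d+1\leq d^2$, the graph $H-I-J$ has a perfect matching. By (F2) and the choice of $Z$, we get $\det Z[\bar I,\bar J]\neq0$, and Lemma \ref{border} gives $D_{\varphi^{ab}}(Z)=0$. The points $Z$ considered are dense in the zero set of $\mathfrak a$. Therefore $D_{\varphi^{ab}}\in\mathfrak a$.

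Write $D_{\varphi^{ab}}$ as a combination of the generating minors, and keep only the terms that have degree one in each row and each column. This expresses it as a linear combination of the polynomials $D_\psi$, where $\psi=\prod_{e\in F}x_e$ and $F$ is a matching of size $d-1$. Comparing coefficients shows that $\varphi^{ab}$ agrees on $X(H)$ with the same combination of the monomials $\psi$. Taking real parts completes the proof.
\end{proof}

\section{Conclusion}
On 3-extendable directed graphs, the weak sum conditions of de Meijer and Sotirov account for all linearizable matrices up to trivial terms, see Theorem \ref{main}. This determines the dimension of the quadratic cycle cover polytope, see Corollary \ref{dim}. It also shows that the first level RLT bound is the strongest linearization based bound on these graphs, see Theorem \ref{bound}. New sufficient conditions can therefore improve on the RLT bound only on graphs of lower connectivity, and Proposition \ref{sharp} shows that they already do so on 2-extendable graphs.

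Two questions remain. The first is to give an explicit list of the additional quadratic equations that occur on graphs that are not 3-extendable. The second is to find the exact threshold in Theorem \ref{high} for $d\geq3$.

\end{document}
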